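\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Alin}{A^{\mathrm{lin}}}
\newcommand{\Amax}{A^{\max}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\demoas}{\hfill$\diamond$}
\newcommand{\demormk}{\hfill$\triangledown$}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf How well must the censoring hazard be estimated? A sharp threshold for oracle efficiency under a H\"older outcome model}
\author{Claude}
\date{Autonomous unpublished manuscript}
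\maketitle

\begin{abstract}
The doubly robust learner for right-censored outcomes matches an oracle when the errors of its two nuisance estimators have a small enough product. This paper determines what is actually required of the censoring estimator in the following model. The outcome is bounded, censoring is at random with a Lebesgue hazard that may depend on the whole history, and follow-up is completed with conditional probability at least $\epsilon$. The conditional mean of the outcome given the history is an $s$-H\"older function of a known $d$-dimensional marker, whose law is otherwise unrestricted. Let the oracle linear smoother converge at rate $n^{-\alpha}$, and let a black-box hazard estimate with bounded integral converge at $L^2$-rate $n^{-\alpha_2}$. We construct a one-pass correction of the pseudo-outcomes, tuned with known $s$, $\epsilon$ and $\alpha_2$, which is oracle efficient if
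$$\alpha_2>\alpha\max\Big\{0,\;1-\frac{2s}{d},\;\frac{1-2\epsilon}{2-2\epsilon}\Big\}.$$
Under the reverse strict inequality, no estimator attains the oracle rate uniformly over the model and over hazard estimates of that accuracy. For H\"older regression functions, the pointwise minimax exponent is found for all values of the parameters. If the hazard has a known bound, the same results hold without the term involving $\epsilon$.
\end{abstract}

\noindent{\it Keywords:} Balancing weights, Doob martingale, minimax rate, positivity, pseudo-outcomes, rate double robustness.

\section{Introduction}

An outcome $Y$ is often determined by a process $X$ that can be followed only until a censoring time, and the risk of being censored may depend on everything seen so far. To estimate $m(w)=\E[Y\mid W=w]$ for baseline covariates $W$, \citet{Sandqvist} combines the transformation of \citet{Rubin} with the DR-learner of \citet{Kennedy}. The method has two nuisance parameters: the Doob martingale $\E[Y\mid X^u]$, where $X^u$ is the history at time $u$, and the censoring hazard. If they are estimated at rates $n^{-\alpha_1}$ and $n^{-\alpha_2}$, the learner is equivalent to an oracle converging at rate $n^{-\alpha}$, provided that $\alpha_1+\alpha_2>\alpha$ and some regularity conditions hold. To make this condition concrete, that paper suggests taking the Doob martingale to be a smooth function of a $d$-dimensional marker. It assumes that the rates of \citet{Stone} carry over, and leaves the verification of the rate conditions to future work. This leaves open both whether oracle efficiency can be reached in that model and how good the censoring estimator has to be.

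One line of work studies such questions when all covariates are recorded at baseline. The product of the errors cannot be improved if nothing else is known about the nuisance parameters \citep{BKW,JinSyrgkanis}. It can be improved under smoothness \citep{Robins09}, for example by undersmoothing when the covariates have a regular density \citep{NeweyRobins,Kennedy}. Closest to our formulation are \citet{Bonvini} and \citet{Gu}, who combine black-box error bounds with additional structure. These results do not cover the present problem. With baseline covariates, the outcome model can be fitted on the complete cases. With a developing history, fitting the Doob martingale at one time is itself a censored regression problem, and errors can be passed on through arbitrarily many times.

A second line of work treats longitudinal data on a time grid, by sequentially doubly robust regression \citep{Luedtke} or by balancing weights \citep{KallusSanta,Viviano}. Results from offline reinforcement learning show that the passing on of errors is a real obstacle. A correct model for the value function can leave a sample complexity that is exponential in the number of time points \citep{Jia}, and the polynomial bound of \citet{Tkachuk} uses a linear model for every policy and a known sampling mechanism.

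This paper gives a sharp condition for oracle efficiency in the smooth marker model, with bounded outcomes and censoring governed by a Lebesgue hazard. If the Doob martingale is an $s$-H\"older function of the marker and $\epsilon$ is the positivity constant, then the critical value of $\alpha_2$ is
\begin{equation}\label{eq:threshold}
\bar\alpha_2=\alpha\max\Big\{0,\;1-\frac{2s}{d},\;\frac{1-2\epsilon}{2-2\epsilon}\Big\}.
\end{equation}
Above it, an explicit estimator is oracle efficient. Below it, every estimator loses a power of $n$ in the worst case, and we determine that power. All $s>0$ are covered, including classes that are not Donsker. The marker need not be Markov or have a density, and no smoothness is asked of the hazard or its estimate. The last term of \eqref{eq:threshold} shows that the positivity constant enters the exponent. It is caused by hazards that concentrate in short periods, and it disappears when the hazard has a known bound.

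The estimator visits the subjects one at a time and adjusts each subject's inverse probability weight to offset the imbalance left by the earlier subjects. This combines the idea of balancing weights \citep{HirshbergWager} with that of approachability \citep{Blackwell}. The adjustment has two parts. A linear part removes bias down to the finest resolution of the data, and its analysis resembles that of constant-step stochastic approximation \citep{DieuleveutBach}. A nonlinear part, modelled on the pathwise Doob inequalities of \citet{Acciaio}, takes over where the hazard estimate is badly wrong. The main difficulty is to prevent the nonlinear part from turning the noise of the linear part into bias. The lower bounds use moment matching \citep{Lepski} and censoring mechanisms that are too irregular to be learned \citep{RobinsRitov,Jia}.

Section~\ref{sec:transform} sets up the model and the estimator. Section~\ref{sec:asymp} states the results on oracle efficiency and minimax rates, and Section~\ref{sec:disc} discusses their scope. All proofs are in the supplementary material, which follows the references.

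\section{A corrected censoring transformation}\label{sec:transform}

The full data is a c\`adl\`ag process $X$, and $X^u=(X(u\wedge t))_{t\ge0}$ is its history at time $u$. The covariates $W$ are part of $X(0)$. The outcome $Y$ is a function of $X^\eta$ for a fixed horizon $\eta$, and $|Y|\le1$. We observe $n$ independent copies of $(\tau,X^\tau)$, where $\tau=C\wedge\eta$ and $C$ is the censoring time. A process is called \emph{non-anticipating} if its value at $u$ is a measurable function of $(u,X^u)$.

\begin{assumption}(Coarsening at random and positivity.)\label{as:car}\\
There is a non-anticipating hazard $\gamma\ge0$ such that, with $G_u=\exp(-\int_0^u\gamma_v\diff v)$, we have $\Prob(C>u\mid X)=G_u$ for $u<\eta$. Moreover, $G_\eta\ge\epsilon$ for a constant $\epsilon\in(0,1)$.\demoas
\end{assumption}

We are given a non-anticipating hazard estimate $\hat\gamma\ge0$ with $\int_0^\eta\hat\gamma_u\diff u\le c_0$, where $c_0\ge1$ is a constant. It is trained on separate data and is treated as fixed. Put
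$$\hat G_u=\exp\Big(-\int_0^u\hat\gamma_v\diff v\Big),\qquad \Err=\int_0^\eta(\hat\gamma_u-\gamma_u)^2\diff u .$$
We also allow a fixed non-anticipating guess $\hat M$ of the Doob martingale, such as the outcome accrued so far. It may be zero.

\begin{assumption}(Outcome model.)\label{as:model}\\
The process $M_u=\E[Y\mid X^u]$ has a c\`adl\`ag version, and almost surely
$$|M_u-\hat M_u-V(Z_u)|\le\rho\qquad\text{for all }u<\eta .$$
Here $Z$ is a known c\`adl\`ag non-anticipating marker with values in $[0,1]^d$, and $V$ is an unknown function in the unit H\"older ball of order $s>0$.\demoas
\end{assumption}

The smooth marker model of the introduction is the case $\hat M=0$ and $\rho=0$. Time and $W$ may be among the coordinates of $Z$. The number $\rho$ measures misspecification and need not be known.

\subsection{Transformation}

We set $M_\eta=\hat M_\eta=Y$. Functions of the marker, by contrast, are always given the value zero at time $\eta$. For a process $F$ and a right-continuous process $A$ of finite variation with $A_{0-}=0$, let
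$$I(F,A)=\int_{[0,\tau)}(F_\tau-F_u)\diff A_u .$$
The oracle and estimated pseudo-outcomes of \citet{Sandqvist} can then be written as
$$Y^\ast=M_\tau+I(M,1/G-1),\qquad \hat Y^\ast=\hat M_\tau+I(\hat M,1/\hat G-1),$$
and that paper shows that $\E[Y^\ast\mid W]=m(W)$. We will add a correction $I(\hat M,A)$ to $\hat Y^\ast$. When $\hat M=0$ before time $\eta$, this simply changes the weight of a complete case from $1/\hat G_\eta$ to $1/\hat G_\eta+A_{\eta-}$.

Fix $\Gamma\ge1$ and exponents
\begin{equation}\label{eq:exponents}
0<\nu\le\sigma<1/2,\qquad \sigma\le s/d,\qquad \nu<\epsilon .
\end{equation}
Let $N\ge3$ be an effective sample size, specified in Assumption~\ref{as:smoother} below, and put
$$\ell=\log N,\qquad \kappa=1/\nu-1,\qquad \omega(y)=(y^\kappa-\ell^\kappa)_+,\qquad H_u=\int_0^u(\Gamma+2\hat\gamma_v)\diff v .$$
For a bounded c\`adl\`ag non-anticipating process $D$ with $D_\eta=0$, write $\bar D_u=\sup_{v\le u}|D_v|$, $\bar D=\bar D_\eta$ and $t_y=\inf\{u:|D_u|>y\}$. The two parts of the correction are
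$$\Alin_u[D]=\int_0^u\exp(4H_v)D_v\diff H_v,\qquad \Amax_u[D]=\int_0^{\bar D_u}\sgn(D_{t_y})\diff\omega(y).$$
Both are non-anticipating, and the second has total variation at most $\omega(\bar D)$.

\begin{proposition}(Effect of a correction.)\label{prop:basic}\\
Under Assumptions~\ref{as:car} and~\ref{as:model}:
\begin{itemize}
\item[(i)] $\E[I(M,A)\mid W]=0$ for every non-anticipating $A$ whose total variation is bounded by a constant;
\item[(ii)] $\E[I(D,\Amax[D])\mid X]\le-(\epsilon-\nu)\bar D\,\omega(\bar D)$.
\end{itemize}
\end{proposition}

The proof is in Section~\ref{sec:pfbasic}. By (i), a correction creates no bias at the true Doob martingale. By (ii), it can push against any given error $D$, whatever the censoring mechanism is.

\subsection{Estimator}

We use the following standard fact. There are continuous functions $\psi_{jk}$ on $[0,1]^d$, $j\ge0$, with $O(2^{jd})$ functions at level $j$ and $\sum_k|\psi_{jk}|\le1$ for each $j$, such that every $V$ in the unit H\"older ball has an expansion
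\begin{equation}\label{eq:wavelet}
V=\sum_{j,k}v_{jk}\psi_{jk},\qquad \max_k|v_{jk}|=O(2^{-js}),
\end{equation}
with constants depending only on $s$ and $d$. One may take rescaled Daubechies wavelets of regularity above $s$, applied to an extension of $V$; see Section 4.3 of \citet{GineNickl}. Write $K_j=2^{jd}$ and keep the levels with $K_j\le N$. Given a bound $\delta\in[0,1]$ on the hazard error, let
\begin{gather*}
\Theta=\max\{N^{1-2\sigma},(N\delta^2)^{1-2\nu}\},\qquad L=\Theta^{1/(\kappa-1)},\\
\lambda_j=\frac{K_j^{1-2\sigma}}{\ell^4\,\Theta},\qquad b_j=4\ell+\frac{LK_j^{-\sigma}}{\sqrt{\lambda_j}} .
\end{gather*}
Let $\phi_u$ be the vector with coordinates $\sqrt{\lambda_j}\,\psi_{jk}(Z_u)$, and let $\Pi$ clip coordinate $(j,k)$ of a vector to $[-b_j,b_j]$. Finally, let $p_i=p_i(w;W^n)$ be the weights of a linear smoother, where $W^n=(W_1,\dots,W_n)$, and put $a_i=Np_i$.

\begin{algorithm}[ht]
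\caption{Regression on sequentially corrected pseudo-outcomes.}\label{alg}
\begin{algorithmic}[1]
\State Set $S_0=0$. For $i=1,\dots,n$, carry out steps 2 and 3 on the observed path of subject $i$.
\State \textbf{Correction:} Put $D_i=\langle S_{i-1},\phi\rangle$ and $A_i=\Alin[D_i]+\Amax[D_i]$, and define
$$T_i(F)=a_i\{F_\tau+I(F,1/\hat G-1)\}+|a_i|\,I(F,A_i).$$
\State \textbf{Imbalance:} Put $S_i=\Pi\{S_{i-1}+T_i(\phi)\}$.
\State \textbf{Output:} $\hat m(w)=N^{-1}\sum_{i=1}^nT_i(\hat M)$.
\end{algorithmic}
\end{algorithm}

Thus Algorithm~\ref{alg} applies the smoother to the pseudo-outcomes $\hat Y^\ast_i+\sgn(p_i)I(\hat M,A_i)$. If it is known that $\gamma\le\Gamma$, we use the \emph{bounded-hazard version}, in which $\omega\equiv0$, $\Theta=N^{1-2\sigma}$ and $L=N$.

\section{Asymptotics and inference}\label{sec:asymp}

\subsection{Oracle efficiency}

The benchmark is the oracle estimator $\tilde m(w)=\sum_ip_iY_i^\ast$.

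\begin{assumption}(Smoother and hazard error.)\label{as:smoother}\\
It holds that $\max_i|p_i|\le1/N$, $\sum_i|p_i|\le c_0$, $n\le N^{c_0}$, and
$\sum_i|p_i|\,\E[\Err\mid W=W_i]\le c_0\delta^2$.\demoas
\end{assumption}

The last condition uses the same weighted $L^2$-norm as condition (v) in Proposition 1 of \citet{Sandqvist}. There is no counterpart to condition (iv), the rate for the outcome estimator. Below, $\lesssim$ hides a constant depending only on $(\epsilon,\eta,s,d,c_0,\Gamma,\sigma,\nu)$.

\begin{theorem}(Distance to the oracle.)\label{thm:upper}\\
Impose Assumptions~\ref{as:car}--\ref{as:smoother} and \eqref{eq:exponents}. If $N$ exceeds a constant depending only on the same parameters, then
$$\E\big[|\hat m(w)-\tilde m(w)|\mid W^n\big]\lesssim\Big(\frac1{\log N}+\rho\Big)N^{-1/2}+(\log N)^4\big(\delta N^{-\sigma}+\delta^{2-2\nu}N^{-\nu}+\delta\rho\big).$$
If $\gamma\le\Gamma$, the bounded-hazard version satisfies this inequality without the term $\delta^{2-2\nu}N^{-\nu}$.
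\end{theorem}

The proof is in Section~\ref{sec:pfupper}. The bound is doubly robust. If $\rho=0$, it tends to zero even for an inconsistent $\hat\gamma$. If the outcome model is wrong, the additional cost is $\rho N^{-1/2}$ plus, up to logarithms, the product $\delta\rho$.

\begin{corollary}(Oracle efficiency.)\label{cor}\\
Impose Assumptions~\ref{as:car} and~\ref{as:model} with $\rho=0$. Let Assumption~\ref{as:smoother} hold with probability tending to one for $N\asymp n^{2\alpha}$ and $\delta=n^{-\alpha_2}$, where $0<\alpha\le1/2$. If $\alpha_2>\bar\alpha_2$, then $\sigma$ and $\nu$ can be chosen so that
$$\hat m(w)=\tilde m(w)+o_{\Prob}(n^{-\alpha}).$$
If $\gamma\le\Gamma$, the bounded-hazard version requires only $\alpha_2>\alpha\max\{0,1-2s/d\}$.
\end{corollary}

To see this, note that $\delta N^{-\sigma}$ and $\delta^{2-2\nu}N^{-\nu}$ are polynomially smaller than $N^{-1/2}$ when $\alpha_2>\alpha(1-2\sigma)$ and $\alpha_2>\alpha(1-2\nu)/(2-2\nu)$, respectively. Take $\sigma$ close to $\min\{s/d,1/2\}$ and $\nu$ close to $\min\{s/d,\epsilon,1/2\}$. Both conditions then follow from $\alpha_2>\bar\alpha_2$, since $(1-2\nu)/(2-2\nu)\le1-2\nu$.

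Any limit law of $n^\alpha\{\tilde m(w)-m(w)\}$ is therefore shared by $n^\alpha\{\hat m(w)-m(w)\}$. The corrected pseudo-outcomes are dependent, so their residual variance should not be used in place of the oracle variance.

\subsection{Minimax rates}

Let $W$ be uniform on $[0,1]^{d_W}$ and let $m$ lie in the unit H\"older ball of order $\beta$. With $t=d_W/\beta$, the oracle rate at a point $w\in[0,1]^{d_W}$ has exponent $\alpha=1/(2+t)$. The case $d_W=0$ is included and means estimation of $\E[Y]$.

For $\alpha_2\ge0$, let $\mathcal P_n$ consist of all pairs $(\Prob,\hat\gamma)$ that satisfy these conditions, Assumption~\ref{as:car}, Assumption~\ref{as:model} with $\hat M=0$ and $\rho=0$, and $\E[\Err\mid W]\le n^{-2\alpha_2}$. For the lower bound the sample space has to be specified. We take $X=(W,Z,U)$, where $U$ is one further real coordinate and $Y=U(\eta)$. An estimator may use the data, $\hat\gamma$ and all parameters of the class. Define
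\begin{equation}\label{eq:star}
\alpha^\star=\min\Big\{\frac1{2+t},\;\frac{\alpha_2+s/d}{1+ts/d},\;\frac{2(1-\epsilon)\alpha_2+\epsilon}{1+t\epsilon}\Big\}.
\end{equation}

\begin{theorem}(Minimax exponent.)\label{thm:minimax}\\
Let $s,\beta>0$, $d\ge1$, $\epsilon\in(0,1)$, $\alpha_2\ge0$ and $\zeta>0$. Algorithm~\ref{alg}, with suitable tuning and local polynomial weights, satisfies
$$\lim_{n\to\infty}\;\sup_{\mathcal P_n}\;\Prob\big(|\hat m(w)-m(w)|>n^{-\alpha^\star+\zeta}\big)=0 .$$
Conversely, with the infimum taken over all estimators,
$$\liminf_{n\to\infty}\;\inf_{\check m}\;\sup_{\mathcal P_n}\;\Prob\big(|\check m-m(w)|>n^{-\alpha^\star-\zeta}\big)\ge1/4 .$$
If $\mathcal P_n$ is restricted by $\gamma\le\Gamma$, both statements hold, for the bounded-hazard version, with the last term of \eqref{eq:star} removed.
\end{theorem}

The proof is in Section~\ref{sec:pfminimax}. Using $\alpha t=1-2\alpha$, one checks that $\alpha^\star<\alpha$ exactly when $\alpha_2<\bar\alpha_2$. Hence the threshold in Corollary~\ref{cor} cannot be lowered by any method.

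\begin{remark}(Comparison with the product condition.)\\
The law of the marker may vary freely with $W$, so in the worst case only the $N\asymp n^{2\alpha}$ subjects near $w$ are informative. Inserting Stone's rate $N^{-s/(2s+d)}$ into the product condition gives $\alpha_2>\alpha d/(2s+d)$. For $\alpha=2/5$, $s=2$ and $d=6$, this is $\alpha_2>6/25$. The true threshold is $2/15$ when $\epsilon\ge1/4$, and it is $8/45$ when $\epsilon=1/10$. On the other hand, if $\epsilon<1/2$ and $s$ is large, then $\bar\alpha_2>\alpha d/(2s+d)$. In that case the calculation based on Stone's rate promises something that no estimator achieves over $\mathcal P_n$.\demormk
\end{remark}

\begin{remark}(The two sources of error.)\\
The terms $\delta N^{-s/d}$ and $\delta^{2-2\epsilon}N^{-\epsilon}$ come from different least favourable cases. In the first, the hazard estimate is wrong by $\delta$ throughout, and its errors are aligned with details of $V$ that are finer than the spacing of the data. In the second, it is badly wrong for a fraction $\delta^2$ of the subjects. Their outcomes must be inferred from ever smaller groups of uncensored subjects, which is possible only to accuracy $(N\delta^2)^{-\epsilon}$.\demormk
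\end{remark}

\section{Discussion}\label{sec:disc}

When the Doob martingale is a H\"older function of a marker, the accuracy required of the censoring estimator depends on the smoothness ratio $s/d$ and on the positivity constant, in the way given by \eqref{eq:threshold}. If $s\ge d/2$ and either $\epsilon\ge1/2$ or the hazard has a known bound, any polynomial rate is enough. If $s\ge d/2$ and neither is known, $\alpha_2\ge\alpha/2$ is always enough.

The results identify exponents. They do not settle the boundary case $\alpha_2=\bar\alpha_2$ or factors of order $n^{o(1)}$. Necessity is meant in the worst case over laws and hazard estimates, and particular designs may require less. The algorithm uses known bounds on $s$, $\epsilon$ and $\delta$. Its constants were chosen to simplify the proof, and we make no claim about its finite-sample performance. Adaptation to these parameters, unbounded outcomes and censoring distributions with atoms before $\eta$ are not treated.

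\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Proof of Proposition~\ref{prop:basic}}\label{sec:pfbasic}

(i) Integrating over the law of $\tau$ given $X$ gives
$$\E[I(M,A)\mid X]=\int_0^\eta G_v\gamma_v\int_{[0,v)}(M_v-M_u)\diff A_u\diff v+G_\eta\int_{[0,\eta)}(Y-M_u)\diff A_u .$$
Since $G_v\gamma_vA_{v-}$ is a function of $X^v$, we may replace $M_v$ by $Y$ when taking the expectation given $W$. Now $\int_u^\eta G_v\gamma_v\diff v+G_\eta=G_u$, so this expectation equals
$$\E\Big[\int_{[0,\eta)}(Y-M_u)G_u\diff A_u\;\Big|\;W\Big].$$
It vanishes because $M$ is the optional projection of $Y$, and a bounded process and its optional projection have the same expected integral against an adapted process of integrable variation \citep[VI.57]{DM}. Bounded functions of $W$ can be absorbed into $A$, which gives the conditional statement.

(ii) By right-continuity, $t_y\le u$ if $y<\bar D_u$, and $t_y>u$ if $y>\bar D_u$. Hence $\diff\Amax[D]$ is the image of the signed measure $\sgn(D_{t_y})\diff\omega(y)$ on $(0,\bar D)$ under $y\mapsto t_y$. Right-continuity also gives $|D_{t_y}|\ge y$. Therefore
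$$I(D,\Amax[D])=\int_0^{\bar D_\tau}\sgn(D_{t_y})(D_\tau-D_{t_y})\diff\omega(y)\le|D_\tau|\,\omega(\bar D_\tau)-\int_0^{\bar D_\tau}y\diff\omega(y),$$
where levels with $t_y=\tau$ contribute zero to the first integral. Since $\omega(y)/y^\kappa$ is nondecreasing, $\int_0^x\omega(y)\diff y\le x\omega(x)/(\kappa+1)=\nu x\omega(x)$, and so $\int_0^xy\diff\omega(y)\ge(1-\nu)x\omega(x)$. Together with $|D_\tau|\le\bar D_\tau1_{(\tau<\eta)}$, this yields
$$I(D,\Amax[D])\le(\nu-1_{(\tau=\eta)})\,\bar D_\tau\,\omega(\bar D_\tau)\le(\nu-1_{(\tau=\eta)})\,\bar D\,\omega(\bar D).$$
Finally, $\bar D$ is a function of $X$ and $\Prob(\tau=\eta\mid X)\ge\epsilon$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

We split the imbalance $S_i$ into a noise part, which follows a linear recursion, and a signal part, whose size is proportional to $\delta$. The noise is controlled one direction at a time and the signal is controlled in norm.

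Everything is conditional on $W^n$. We write $\E_i$ for the expectation given, in addition, $(X,C)$ for the subjects $1,\dots,i-1$. The index $i$ is dropped when one subject is considered. Throughout, $N$ is large, and $o(1)$ denotes a quantity that depends only on $N$ and the fixed parameters and tends to zero. For paths, put $\|F\|_H^2=\int_0^\eta F_u^2\diff H_u$ and $\|F\|_\infty=\sup_u|F_u|$. Vector norms are written $|\cdot|_2$ and $|\cdot|_\infty$. We have $H_\eta\lesssim1$, $1/\hat G\lesssim1$, $|a_i|\le1$ and $\sum_i|a_i|\lesssim N$. Summing geometric series gives
\begin{equation}\label{eq:sizes}
\sum_j\sqrt{\lambda_j}\lesssim\ell^{-2},\qquad|\phi_u|_2^2\le\sum_j\lambda_j\lesssim\ell^{-4},\qquad\bar D_i\le\sum_jb_j\sqrt{\lambda_j}\lesssim L .
\end{equation}
Here and below, $\bar D_i=\|D_i\|_\infty$. The bounded-hazard version is treated at the end.

\subsection{Decomposition}

Put $\bar\gamma=\Gamma+2\hat\gamma$ and $\gamma'=\gamma1_{(\gamma\le\bar\gamma)}$, and let
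$$J'=1_{(\tau<\eta,\;\gamma_\tau\le\bar\gamma_\tau)},\qquad J''=1_{(\tau<\eta,\;\gamma_\tau>\bar\gamma_\tau)} .$$
Where $\gamma>\bar\gamma$, the difference $\gamma-\hat\gamma$ exceeds both $1$ and $\hat\gamma$, so that $\gamma\le2(\gamma-\hat\gamma)^2$. It follows that
\begin{equation}\label{eq:spikes}
\gamma'_u\diff u\le\diff H_u,\qquad|\gamma'-\hat\gamma|\le|\gamma-\hat\gamma|,\qquad\E[J''\mid X]\le\min\{1,2\Err\}.
\end{equation}
For bounded paths $F$ and $g$ that are functions of $X$ and vanish at $\eta$, define
$$U(F)=J'\frac{F_\tau}{\hat G_\tau}-\int_0^\tau\frac{F_u\gamma'_u}{\hat G_u}\diff u,\qquad B(F,g)=\int_0^\tau F_u\diff\Alin_u[g]-J'F_\tau\Alin_\tau[g].$$

\begin{lemma}(Bounds for one subject.)\label{lem:forms}\\
We have $\E[U(F)\mid X]=0$ and $\E[B(F,F)\mid X]\ge(\epsilon/2)\|F\|_H^2$. Moreover,
\begin{align*}
|U(F)|&\lesssim\|F\|_\infty,& \E[U(F)^2\mid X]&\lesssim\|F\|_H^2,\\
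|B(F,g)|&\lesssim\|F\|_\infty\|g\|_H,& \E[B(F,g)^2\mid X]&\lesssim\|F\|_H^2\|g\|_H^2 .
\end{align*}
\end{lemma}

\begin{proof}
Both terms of $U(F)$ have conditional mean $\int_0^\eta F_uG_u\gamma'_u/\hat G_u\diff u$. The total variation of $\Alin[g]$ is $\lesssim\|g\|_H$, and $\E[J'F_\tau^2\mid X]=\int_0^\eta F_u^2G_u\gamma'_u\diff u\le\|F\|_H^2$. The four displayed bounds follow from these facts and the Cauchy--Schwarz inequality.

For the lower bound, put $\Phi_u=\sqrt{G_u}\exp(2H_u)|F_u|$. Using \eqref{eq:spikes} and $G_u\le\sqrt{G_uG_v}$ for $v<u$,
$$\E[B(F,F)\mid X]\ge\int_0^\eta\Phi_u^2\diff H_u-\iint_{v<u}\Phi_u\Phi_v\exp\{-2(H_u-H_v)\}\diff H_v\diff H_u .$$
The kernel integrates to at most $1/2$ in either variable, and $\Phi_u\Phi_v\le(\Phi_u^2+\Phi_v^2)/2$. The right-hand side is therefore at least $\frac12\int\Phi^2\diff H\ge(\epsilon/2)\|F\|_H^2$.
\end{proof}

Define the noise part recursively by $\Xi_0=0$ and
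$$\xi_i=\langle\Xi_{i-1},\phi\rangle,\qquad\Omega_l(F)=\sum_{i\le l}\{a_iU_i(F)-|a_i|B_i(F,\xi_i)\},\qquad\Xi_l=\Omega_l(\phi),$$
where term $i$ is evaluated on subject $i$. Define the signal part by $R_i=S_i-\Xi_i$, and put $g_i=\langle R_{i-1},\phi\rangle=D_i-\xi_i$. For $F$ with $F_\eta=0$,
$$F_\tau+I(F,1/\hat G-1)=\frac{F_\tau}{\hat G_\tau}-\int_0^\tau\frac{F_u\hat\gamma_u}{\hat G_u}\diff u,\qquad I(F,\Alin[D])=J''F_\tau\Alin_\tau[D]-B(F,D).$$
Hence $T_i(F)=a_iU_i(F)-|a_i|B_i(F,\xi_i)+\Delta_i(F)$, where
\begin{equation}\label{eq:Delta}
\begin{split}
\Delta(F)={}&a\int_0^\tau\frac{F_u(\gamma'_u-\hat\gamma_u)}{\hat G_u}\diff u+J''F_\tau\Big(\frac a{\hat G_\tau}+|a|\Alin_\tau[D]\Big)\\
&-|a|B(F,g)+|a|I(F,\Amax[D]).
\end{split}
\end{equation}
Let $e_i=S_{i-1}+T_i(\phi)-S_i$ be the amount removed by clipping. Then
\begin{equation}\label{eq:R}
R_i=R_{i-1}+\Delta_i(\phi)-e_i .
\end{equation}

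Let $\chi_i$ be the indicator that $|\Xi_l|_\infty\le\ell$ for all $l<i$. It is nonincreasing in $i$ and is determined by the subjects before $i$. By \eqref{eq:sizes} and Lemma~\ref{lem:forms},
\begin{equation}\label{eq:good}
\chi_i=1\quad\Longrightarrow\quad\|\xi_i\|_\infty\lesssim1/\ell,\quad\|\xi_i\|_\infty\le1,\quad|\Xi_i|_\infty\le2\ell .
\end{equation}

\subsection{The noise part}

\begin{lemma}(Noise.)\label{lem:noise}\\
If $F=\langle\theta,\phi\rangle+r$ for a fixed vector $\theta$ and a function $r$ of $X$ with $r_\eta=0$ and $\|r\|_\infty\le\rho'$, then $\E[\chi_n\Omega_n(F)^2]\lesssim|\theta|_2^2+N\rho'^2$. Moreover, $\Prob(\chi_n=0)\le N^{-2}$.
\end{lemma}

\begin{proof}
Fix $l\le n$. Define deterministic vectors backwards from $\theta_l=\theta$ by
$$F_i=\langle\theta_i,\phi\rangle+r,\qquad\theta_{i-1}=\theta_i-|a_i|\,\E B_i(F_i,\phi).$$
Because $B_i$ is bilinear and subject $i$ is independent of $\Xi_{i-1}$, we have $|a_i|\E_iB_i(F_i,\xi_i)=\langle\theta_i-\theta_{i-1},\Xi_{i-1}\rangle$. The martingale differences
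$$d_i=a_iU_i(F_i)-|a_i|\{B_i(F_i,\xi_i)-\E_iB_i(F_i,\xi_i)\}$$
therefore equal $\langle\theta_i,\Xi_i\rangle-\langle\theta_{i-1},\Xi_{i-1}\rangle+\Omega_i(r)-\Omega_{i-1}(r)$. Summing gives $\sum_{i\le l}d_i=\Omega_l(F)$.

Put $f_i^2=\E\|F_i\|_H^2$. Lemma~\ref{lem:forms} and \eqref{eq:sizes} give
$$\E B_i(F_i,F_i)\ge\epsilon f_i^2/2,\qquad|\E B_i(F_i,r)|\lesssim f_i\rho',\qquad|\E B_i(F_i,\phi)|_2^2\lesssim\ell^{-4}f_i^2 .$$
Since $\langle\theta_i,\E B_i(F_i,\phi)\rangle=\E B_i(F_i,F_i-r)$, expanding the square gives
$$|\theta_{i-1}|_2^2\le|\theta_i|_2^2-|a_i|\,\epsilon f_i^2/2+O(|a_i|\rho'^2).$$
Thus $\sum_{i\le l}|a_i|f_i^2\lesssim|\theta|_2^2+N\rho'^2$. By \eqref{eq:good} and Lemma~\ref{lem:forms}, $\chi_i\E_id_i^2\lesssim|a_i|f_i^2$. Taking $l=n$ proves the first claim, because $\Omega_n(F)=\sum_i\chi_id_i$ when $\chi_n=1$.

For the second claim, let $\theta$ be a coordinate vector and let $r=0$. Then $|\theta_i|_2\le1$ and $\|F_i\|_\infty\lesssim\ell^{-2}$, so $|\chi_id_i|\lesssim\ell^{-2}$ and $\sum_i\chi_i\E_id_i^2\lesssim1$. By the inequality of \citet{Freedman}, a martingale with increments bounded by $b$ and predictable variance at most $v$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx)\}$. Hence $|\sum_{i\le l}\chi_id_i|>\ell$ has probability at most $2\exp(-c\ell^2)$ for a constant $c>0$. If $\chi_n=0$, this event occurs for some coordinate at the first $l$ with $|\Xi_l|_\infty>\ell$. There are $O(N)$ coordinates and at most $N^{c_0}$ values of $l$, so a union bound completes the proof.
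\end{proof}

\subsection{The signal part}

Write $\omega_i=\omega(\bar D_i)$ and $Q_i=\sqrt{\Err_i}+J_i''+\|g_i\|_H$. When $\chi_i=1$, Lemma~\ref{lem:forms}, \eqref{eq:spikes}, \eqref{eq:Delta} and \eqref{eq:good} give
\begin{equation}\label{eq:TV}
|\Delta_i(F)|\lesssim|a_i|(Q_i+\omega_i)\|F\|_\infty,\qquad\E_i[Q_i^2\mid X_i]\lesssim\Err_i+\|g_i\|_H^2 .
\end{equation}
The first bound holds pathwise for all bounded $F$ with $F_\eta=0$.

\begin{lemma}(Signal.)\label{lem:signal}
$$\E\Big[\chi_n|R_n|_2^2+\sum_i\chi_i\sum_{j,k}b_j|e_{i,jk}|+\sum_i\chi_i|a_i|\big(\|g_i\|_H^2+\bar D_i\omega_i\big)\Big]\lesssim\ell^2N\delta^2 .$$
\end{lemma}

\begin{proof}
Fix $i$ and work on the event $\chi_i=1$. We write $\omega$ for $\omega_i$.

\emph{Step 1: clipping.} Let $x$, $x'$, $y$ and $e$ be the $(j,k)$-coordinates of $R_{i-1}$, $R_i$, $\Delta(\phi)$ and $e_i$, so that $e=x+y-x'$. The corresponding coordinates of $\Xi_{i-1}$ and $\Xi_i$ are at most $2\ell\le b_j/2$ in absolute value. Thus $|x|,|x'|\le3b_j/2$. If $e\ne0$, the coordinate of $S_i$ equals $b_j\sgn(e)$, and so $2x'e\ge b_j|e|$. Therefore
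$$x'^2+b_j|e|\le x'^2+2x'e=x^2+2xy+2(x'-x)y-(x'-x)^2\le x^2+2xy+\min\{y^2,6b_j|y|\}.$$
Summing over the coordinates,
\begin{equation}\label{eq:energy}
|R_i|_2^2+\sum_{j,k}b_j|e_{i,jk}|\le|R_{i-1}|_2^2+2\Delta(g)+\Sigma,\qquad\Sigma=\sum_{j,k}\min\{\Delta(\phi_{jk})^2,6b_j|\Delta(\phi_{jk})|\}.
\end{equation}

\emph{Step 2: the second-order term.} Applying \eqref{eq:TV} to $F=\sum_k\pm\phi_{jk}$ gives $\sum_k|\Delta(\phi_{jk})|\lesssim|a|\sqrt{\lambda_j}(Q+\omega)$. By treating $Q\ge\omega$ and $Q<\omega$ separately, we obtain
$$\Sigma\lesssim|a|\ell^{-4}Q^2+|a|\,\omega\sum_j\min\{\lambda_j\omega,b_j\sqrt{\lambda_j}\}.$$
Since $\omega\le\bar D^\kappa$ and $\Theta=L^{\kappa-1}$, the last sum is at most
$$O(1/\ell)+L\sum_j\min\{zK_j^{1-2\sigma},K_j^{-\sigma}\},\qquad z=\ell^{-4}(\bar D/L)^\kappa .$$
The two geometric sequences cross at $K^{1-\sigma}=1/z$. Hence the sum of the minima is $\lesssim z^\iota$, where $\iota=\sigma/(1-\sigma)$. Now $\nu\le\sigma$ gives $\kappa\iota\ge1$, and $\bar D\lesssim L$ by \eqref{eq:sizes}, so $Lz^\iota\lesssim\ell^{-4\iota}\bar D$. As $\omega>0$ implies $\bar D>\ell$, we conclude that
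$$\E_i[\Sigma\mid X]\le o(1)\,|a|\,(\Err+\|g\|_H^2+\bar D\omega).$$

\emph{Step 3: the drift.} We bound the conditional means, given $X$ and the past, of the four terms of $\Delta(g)$ in \eqref{eq:Delta}, omitting the common factor $|a|$.

The first is $\lesssim\sqrt{\Err}\,\|g\|_H$, by \eqref{eq:spikes} and $\diff u\le\diff H_u$.

The second is $\lesssim\min\{1,\Err\}(1+\bar D)^2$, by \eqref{eq:spikes} and $\|g\|_\infty\le\bar D+1$. If $\bar D\le2\ell$, this is $\lesssim\ell^2\Err$. If $\bar D>2\ell$, then $\omega\ge\bar D^\kappa/2$, and it is $\lesssim\ell^{1-\kappa}\bar D\omega=o(1)\bar D\omega$ because $\kappa>1$.

The third is at most $-(\epsilon/2)\|g\|_H^2$, by Lemma~\ref{lem:forms}.

For the fourth, write $g=D-\xi$ and note that $|I(\xi,\Amax[D])|\le2\omega\le2\bar D\omega/\ell$. By Proposition~\ref{prop:basic}(ii), its conditional mean is at most $-(\epsilon-\nu-o(1))\bar D\omega$.

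Combining these bounds with Step 2,
$$\E_i[2\Delta(g)+\Sigma\mid X]\le|a|\Big\{O(\ell^2)\,\Err-\frac\epsilon2\|g\|_H^2-(\epsilon-\nu)\bar D\omega\Big\}.$$
Multiply \eqref{eq:energy} by $\chi_i$, take expectations and sum over $i$. Since $\chi_i$ is nonincreasing, $\sum_i\chi_i(|R_i|_2^2-|R_{i-1}|_2^2)\ge\chi_n|R_n|_2^2$. Finally, $\sum_i|a_i|\E\Err_i\lesssim N\delta^2$ by Assumption~\ref{as:smoother}.
\end{proof}

\subsection{Conclusion}

Let $f=M-\hat M$, which vanishes at $\eta$. By \eqref{eq:wavelet}, $f=\langle\theta,\phi\rangle+r$ with $\theta_{jk}=v_{jk}/\sqrt{\lambda_j}$. Since $2^{-js}\le K_j^{-\sigma}$ and there are $O(\ell)$ levels,
\begin{equation}\label{eq:theta}
|\theta|_2^2\lesssim\ell^5\Theta,\qquad|\theta_{jk}|\lesssim b_j/L,\qquad\|r\|_\infty\lesssim\rho+N^{-\sigma}.
\end{equation}
By linearity of $T_i$ and \eqref{eq:R},
\begin{equation}\label{eq:final}
N\{\hat m(w)-\tilde m(w)\}=\sum_i\{T_i(M)-a_iY_i^\ast\}-\Omega_n(f)-\langle\theta,R_n\rangle-\sum_i\langle\theta,e_i\rangle-\sum_i\Delta_i(r).
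\end{equation}
We bound the expected absolute value of each of the five terms on the event $\chi_n=1$.

First, $T_i(M)-a_iY_i^\ast=a_iI(M,1/\hat G-1/G)+|a_i|I(M,A_i)$ is a martingale difference by Proposition~\ref{prop:basic}(i). Both cumulative hazards are bounded, so the total variation of $1/\hat G-1/G$ is $\lesssim\int_0^\eta|\hat\gamma-\gamma|\diff u\lesssim\sqrt{\Err}$. When $\chi_i=1$, the difference is therefore $\lesssim|a_i|(\sqrt{\Err_i}+\|g_i\|_H+1/\ell+\omega_i)$ in absolute value. Also, $\omega_i^2\le\bar D_i^{\kappa-1}\bar D_i\omega_i\lesssim\Theta\bar D_i\omega_i$. Inserting $\chi_i$ into the sum, and using orthogonality and Lemma~\ref{lem:signal}, bounds the first term by a multiple of
$$\sqrt N/\ell+\ell\delta\sqrt{N\Theta}.$$

By Lemma~\ref{lem:noise} and \eqref{eq:theta}, the second term is $\lesssim\ell^{5/2}\sqrt\Theta+\sqrt N(\rho+N^{-\sigma})$. As $\Theta\le N^{1-2\nu}$, this is $\lesssim\sqrt N(1/\ell+\rho)$.

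By Lemma~\ref{lem:signal} and \eqref{eq:theta}, the third term is $\lesssim\ell^{7/2}\delta\sqrt{N\Theta}$ and the fourth is $\lesssim\ell^2N\delta^2/L$.

For the fifth, \eqref{eq:TV}, Lemma~\ref{lem:signal} and the Cauchy--Schwarz inequality give $\sum_i|a_i|\E[\chi_iQ_i]\lesssim\ell N\delta$. Since $\omega_i\le\bar D_i\omega_i/\ell$, we also have $\sum_i|a_i|\E[\chi_i\omega_i]\lesssim\ell N\delta^2$. The fifth term is thus $\lesssim\ell N\delta(\rho+N^{-\sigma})$.

The definitions of $\Theta$ and $L$ give
$$\delta\sqrt{\Theta/N}=\max\{\delta N^{-\sigma},\delta^{2-2\nu}N^{-\nu}\},\qquad\delta^2/L\le\delta^{2-2\nu}N^{-\nu}.$$
Dividing \eqref{eq:final} by $N$ proves the bound on the event $\chi_n=1$. The total variation of $A_i$ is always $\lesssim L+L^\kappa\lesssim N$, so $|\hat m(w)-\tilde m(w)|\lesssim N$. By Lemma~\ref{lem:noise}, the event $\chi_n=0$ contributes $O(1/N)$.

In the bounded-hazard version, $J''=0$ and $\omega\equiv0$. The second and fourth terms of \eqref{eq:Delta} vanish, as does every term containing $\omega$. The relation $\Theta=L^{\kappa-1}$ was used only for such terms, so the proof applies with $\Theta=N^{1-2\sigma}$ and $L=N$. Then $\delta\sqrt{\Theta/N}$ and $\delta^2/L$ are both at most $\delta N^{-\sigma}$.\qed

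\section{Proof of Theorem~\ref{thm:minimax}}\label{sec:pfminimax}

Constants in this section may also depend on $\beta$, $d_W$ and $\zeta$. Put $\delta=n^{-\alpha_2}$, $h=n^{-\alpha^\star/\beta}$ and $N=nh^{d_W}=n^{1-t\alpha^\star}$, so that $n^{2\alpha}\le N\le n$. The definition \eqref{eq:star} is equivalent to
\begin{equation}\label{eq:max}
\max\{N^{-1/2},\;\delta N^{-s/d},\;\delta^{2-2\epsilon}N^{-\epsilon}\}=h^\beta=n^{-\alpha^\star}.
\end{equation}
For the class with $\gamma\le\Gamma$, the third term is omitted here and below.

\subsection{Proof of the upper bound}

Use local polynomial weights of degree $\lceil\beta\rceil-1$, with a box kernel and bandwidth $h$. Since $N\to\infty$, the smallest eigenvalue of the normalized local Gram matrix is bounded below with probability tending to one. On this event, which depends only on $W^n$, we have $\max_i|p_i|\lesssim1/N$ and $\sum_i|p_i|\lesssim1$. Reproduction of polynomials then gives $|\sum_ip_im(W_i)-m(w)|\lesssim h^\beta$. As $Y^\ast$ is bounded,
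$$\E[|\tilde m(w)-m(w)|\mid W^n]\lesssim h^\beta+N^{-1/2}.$$
Assumption~\ref{as:smoother} holds after multiplying $N$ by a constant and enlarging $c_0$.

At the limiting values $\sigma=\min\{s/d,1/2\}$ and $\nu=\min\{\sigma,\epsilon\}$, both $\delta N^{-\sigma}$ and $\delta^{2-2\nu}N^{-\nu}$ are bounded by the maximum in \eqref{eq:max}. Indeed, if $\nu=\sigma$ then $\delta^{2-2\nu}\le\delta$, and otherwise $\nu=\epsilon$. For $\sigma$ and $\nu$ satisfying \eqref{eq:exponents} and close enough to these values, the bound of Theorem~\ref{thm:upper} is therefore $O(n^{-\alpha^\star+\zeta/2})$. Markov's inequality gives the claim.

\subsection{Proof of the lower bound}

Notation introduced from here on is local, and $c>0$ is a sufficiently small constant. Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $[-1/2,1/2]^{d_W}$, with $\varphi(0)=1$. Given $W$, a subject is \emph{active} with probability $\varphi((W-w)/h)$. The unconditional probability of this is at most $N/n$. If $d_W=0$, all subjects are active. A subject that is not active is \emph{idle}: it has $Z\equiv0$, $Y=0$ and $\gamma=\hat\gamma$. All our functions $V$ satisfy $V(0)=0$, and $U$ is zero before time $\eta$ unless stated otherwise.

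If $\mu$ is the mean of $Y$ among active subjects, then $m=\mu\,\varphi((\cdot-w)/h)$. Thus $m(w)=\mu$, and $m$ is in the unit H\"older ball when $|\mu|$ is at most a small multiple of $h^\beta$.

For each term of \eqref{eq:max} that may be the largest, we construct two priors on the law of the active subjects, with a common $\hat\gamma$ and the following properties. The two mixture laws of the data are within total variation distance $1/2$. With prior probability tending to one, the pair $(\Prob,\hat\gamma)$ is in $\mathcal P_n$, and $\mu$ lies in one of two sets, one for each prior, that are more than $2n^{-\alpha^\star-\zeta}$ apart. Every estimator yields a test between the priors by choosing the nearer set. The two error probabilities of any test sum to at least $1/2$, so the lower bound follows.

\paragraph{The term $N^{-1/2}$.} Take $\gamma=\hat\gamma=0$. An active subject stays at one of two points, at which $Y=V(Z)=\pm c$, with probabilities $(1\pm x)/2$. The hypotheses are $x=0$ and $x=cN^{-1/2}$. Their Kullback--Leibler divergence is at most $c^2$, and $\mu$ differs by $c^2N^{-1/2}$. Pinsker's inequality bounds the total variation distance.

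In the remaining two cases, we may assume that the term under consideration is strictly larger than $N^{-1/2}$. This implies $N\delta^2>1$, and it implies $s/d<1/2$ and $\epsilon<1/2$, respectively.

\paragraph{The term $\delta N^{-s/d}$.} Fix an integer $r>1/\zeta$ and let $K=\lceil N^{1+2/r}\rceil$. Choose points $z_1,\dots,z_K\in[0,1]^d$ whose distances from each other and from $0$ are $\gtrsim K^{-1/d}$. For each $k$, draw independently a fair sign $\varsigma_k$ and a Binomial$(r,1/2)$ variable $B_k$. Put $x_k=1+B_k/r\in[1,2]$. Under the two priors, indexed by $\pm$, let
$$V(z_k)=v_k/x_k,\qquad v_k=\pm cK^{-s/d}\varsigma_k(-1)^{B_k}.$$
Disjoint smooth bumps extend these values to a function in the unit H\"older ball with $V(0)=0$.

An active subject draws a label $k$ uniformly. With probability $\{x_k+c(x_k+\delta\varsigma_k)\}/4$ it stays at $z_k$, and otherwise it is idle. At $z_k$, the outcome $Y\in\{-1,1\}$ has mean $V(z_k)$ and is revealed at time $\eta$. Independently of $Y$, the subject is censored with odds $c(1+\delta\varsigma_k/x_k)$, at a time uniform on $[0,\eta)$. Let $\hat\gamma$ be the hazard that corresponds to odds $c$. A censoring probability $\pi$ gives the hazard $\pi/(\eta-\pi u)$. For small $c$ we therefore have $G_\eta\ge\epsilon$, $\gamma\le1\le\Gamma$, $\int\hat\gamma\le c_0$ and $\Err\le\delta^2$.

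Reveal the covariates, the active subjects and their labels. The law of these does not depend on the prior, and given them the data belonging to different labels are independent under either mixture. A subject with label $k$ is a complete case at $z_k$ with $Y=y$ with probability $(x_k+yv_k)/8$. It is censored at $z_k$ with probability $c(x_k+\delta\varsigma_k)/4$, and otherwise it is idle. These probabilities are affine in $(x_k,\varsigma_k,v_k)$, and the rest of the observation has a fixed conditional law. The likelihood of at most $r$ subjects with label $k$ is thus a polynomial of degree at most $r$ in these variables.

Only monomials that are odd in $v_k$ depend on the sign $\pm$. Each of them contains the factor $(-1)^{B_k}x_k^l$ with $l<r$. This factor has mean zero, since its mean is a multiple of an $r$-th finite difference of a polynomial of degree $l$. So the mixtures agree unless some label is drawn more than $r$ times, which has probability at most $K(N/K)^{r+1}\le1/N$.

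Finally,
$$\mu=\pm\frac{cK^{-s/d}}{4K}\sum_{k=1}^K(-1)^{B_k}\Big\{(1+c)\varsigma_k+\frac{c\delta}{x_k}\Big\},\qquad\E\frac{(-1)^{B_k}}{x_k}=r\int_0^1y^{r-1}\Big(\frac{1-y}2\Big)^r\diff y>0 .$$
Since $K\delta^2\to\infty$, Chebyshev's inequality shows that $\pm\mu\asymp\delta K^{-s/d}$ with prior probability tending to one. This quantity is $o(h^\beta)$ and is $\gtrsim n^{-\alpha^\star-1/r}$, as required. The two constructions so far have $\gamma\le\Gamma$, so they also prove the lower bound for the restricted class.

\paragraph{The term $\delta^{2-2\epsilon}N^{-\epsilon}$.} Take $\hat\gamma=0$ and use only the first coordinate of $Z$. Choose $V_0$ and $V_1$ in the unit H\"older ball with
$$V_0(z)=0\ \text{ and }\ V_1(z)=cz\ \text{ on }[0,1/4],\qquad V_l(1/2)=-c,\qquad V_l(1)=c\quad(l=0,1).$$
The states $1/2$ and $1$ are absorbing and give $Y=-c$ and $Y=c$. Let $J=\lceil(N\delta^2)^{1/3}\rceil$ and $q_j=3/(j+3)$. Define $0<z_1<\dots<z_J=1/4$ by
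\begin{equation}\label{eq:ladder}
\frac{z_{j+1}}{1+z_{j+1}}=\Big(1+\frac{3\epsilon}j\Big)\frac{z_j}{1+z_j},
\end{equation}
so that $z_1\asymp J^{-3\epsilon}\asymp(N\delta^2)^{-\epsilon}$. Put $q_j'=\epsilon q_jz_j$ and note that $q_j+q'_j<1$. Since $q_j/(1-q_j)=3/j$, equation \eqref{eq:ladder} is equivalent to
\begin{equation}\label{eq:mart}
(1-q_j)(1+z_j)=(1-q_j-q_j')(1+z_{j+1}).
\end{equation}

Divide time into consecutive rounds, where round $j$ has length $\eta/\{j(j+1)\}$. An active subject starts at $z_1$ with probability $c\delta^2$, and otherwise it is idle. A subject that is at $z_j$ in round $j<J$ displays a fresh uniform variable $U_j$ on $[0,1)$ in the coordinate $U$ during that round. It is called \emph{marked} if $U_j$ falls in a set $E_j$. Only marked subjects can be censored, at a time uniform in the round. The marker moves at the end of the round, as follows.
\begin{itemize}
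\item Under hypothesis 1, $E_j$ has measure $q_j$. A marked subject is censored with probability $1-\epsilon$, and is absorbed at $Y=\pm c$ with probabilities $(1\pm z_j)/2$. An unmarked subject is absorbed at $Y=-c$ with probability $q'_j/(1-q_j)$, and otherwise moves to $z_{j+1}$.
\item Under hypothesis 0, $E_j$ has measure $q_j+q_j'$. A marked subject is censored with probability $(1-\epsilon)q_j/(q_j+q_j')$, and is absorbed with a fair sign. An unmarked subject moves to $z_{j+1}$.
\end{itemize}
Given the mark, the move is independent of censoring. Under hypothesis $l$, a subject that reaches $z_J$ stays there uncensored, and $Y=\pm c$ is revealed at time $\eta$ with mean $V_l(z_J)$.

We check that these laws are in $\mathcal P_n$ for any fixed sets $E_j$. Under hypothesis $l$, the process $V_l(Z_u)$ with terminal value $Y$ is a martingale for the history of $X$. This is immediate, except for unmarked subjects under hypothesis 1, where it is \eqref{eq:mart}. Hence $M_u=V_l(Z_u)$. The hazard is non-anticipating, and $G_\eta\ge\epsilon$ because a subject is marked at most once. A subject starting at $z_1$ reaches $z_j$ with probability at most $\prod_{i<j}(1-q_i)\le6j^{-3}$. It is then marked with probability at most $6/j$, and its hazard is $O(j^2)$ for a time $O(j^{-2})$. Therefore
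$$\E[\Err\mid W]\lesssim c\delta^2\sum_jj^{-3}\,j^{-1}\,j^{2},$$
and this is at most $\delta^2$ for small $c$. The mean $\mu$ is zero under hypothesis 0. Under hypothesis 1 it is $c^2\delta^2z_1\asymp c^2\delta^{2-2\epsilon}N^{-\epsilon}=c^2h^\beta$. This gives both the H\"older condition on $m$ and the separation.

It remains to choose the priors. Split $[0,1)$ into $K$ equal cells, each viewed as a circle. In each cell, let $E_j$ be an arc of the prescribed relative length, placed uniformly and independently over cells and rounds. Generate the variables $U_j$ for all subjects and rounds in advance. Except with probability $Jn^2/K$, no two of them share a cell in the same round. Given any such values, the marks are independent Bernoulli variables, with probabilities $q_j$ under hypothesis 1 and $q_j+q_j'$ under hypothesis 0. Under both mixtures, a subject in round $j<J$ is then observed to be
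\begin{itemize}
\item censored at a uniform time, with probability $(1-\epsilon)q_j$;
\item absorbed, with probability $\epsilon q_j(1+z_j)/2$ for each sign;
\item moved to $z_{j+1}$, with probability $1-q_j-q_j'$.
\end{itemize}
The two data sets can thus be coupled to agree unless some subject reaches $z_J$, which has probability at most $6cN\delta^2J^{-3}\le6c$. The total variation distance is at most $6c+Jn^2/K$. This is below $1/2$ for small $c$ and large $K$.\qed

\end{document}
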